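# On the Number of Eligibility Traces in Off-Policy Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy temporal-difference (TD) learning with history-dependent $\lambda$, and ask how strongly the associated generalized Bellman operator can contract when the eligibility trace must stay below a bound $C$. The answer depends on the number $m$ of trace vectors that the algorithm stores. For discount factor $\gamma$ and importance sampling ratios at most $\bar\rho>1/\gamma$, the best sup-norm contraction modulus that can be guaranteed is of order
$$\min\{1,\,m/\log C\}\cdot C^{-\alpha(1-1/m)},\qquad \alpha=\frac{\log(1/\gamma)}{\log(\gamma\bar\rho)},$$
uniformly in $m$. The least worst-case bias of least-squares TD with state aggregation has the same order. Thus every rule for setting $\lambda$ on one trace needs an exponentially large trace to guarantee a small modulus, whereas two polynomially large traces suffice. We then fix a pair of policies, require contraction after every history, and determine the optimal exponent under a moment bound on the trace. With a variance bound, the loss in the exponent decreases geometrically in $m$.

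## 1 Introduction

We study off-policy TD learning for policy evaluation in finite Markov decision processes. An off-policy TD algorithm multiplies its eligibility trace by an importance sampling ratio at each step, and it uses the $\lambda$-parameters to keep the trace from growing. Small values of $\lambda$ have a price: the underlying Bellman operator contracts weakly, and solutions obtained with function approximation can be strongly biased.

Our starting point is the work of Yu, Mahmood and Sutton (2018). They observed that Tree-Backup (Precup et al., 2000), Retrace (Munos et al., 2016) and ABQ (Mahmood et al., 2017) obtain bounded traces by being conservative with $\lambda$. They proposed to let $\lambda$ depend on the history, for instance by shrinking the trace only when it leaves a ball. They proved that least-squares TD (LSTD) then solves the projected version of a generalized Bellman equation whose operator is a contraction. They also analyzed composite schemes, which add up several traces, and suggested bounding the variance of the trace instead of its norm. Their results do not say how much contraction a given trace bound can buy.

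We answer this question for a class of algorithms that contains their single-trace and composite schemes. An algorithm in the class stores $m$ vectors and may combine them linearly, with coefficients that depend on the whole history and on the model.

The first result is a worst-case analysis for bounded traces (Theorem 3.1). Let $L=\log C/\log(\gamma\bar\rho)$. With one trace, the best modulus that can be guaranteed is asymptotic to $\gamma/((1-\gamma)L)$. With $m\le L$ traces it is of order $(m/L)\gamma^{L(1-1/m)}$. The lower bound holds on an explicit problem with $O(\log C)$ states, and it applies to the actual bias of LSTD as well. The scaling rule of Yu et al. falls short even of the one-trace optimum: its worst-case modulus equals that of a constant $\lambda$ and stays bounded away from zero as $C\to\infty$ (Proposition 3.1).

The second result concerns each pair of policies under which products of discounted ratios can grow geometrically (Theorem 4.1). Such a pair has a tail index $p>1$. Suppose the $L^q$-norm of the trace is at most $C$, where $p<q\le\infty$, and let $\nu=q/(q-p)$. Up to logarithmic factors, the best modulus that holds after every history is
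$$C^{-(p-1)\nu\left(1-\frac{1}{1+\nu+\cdots+\nu^{m-1}}\right)}.$$

Section 2 defines the class of algorithms, discusses earlier work, and proves the rank lemma behind both lower bounds. Section 3 treats bounded traces in the worst case. Section 4 treats general policies and moment bounds.

## 2 Off-Policy TD Learning with Several Traces

### 2.1 Preliminaries

We use the model of Yu et al. (2018). A *problem* consists of a finite state space $\mathcal S$, transition matrices $P$ and $P^o$ for the target and behavior policies, discount factors $\gamma(s)\in[0,1]$, rewards $r(s,s')$, and features $\phi(s)\in\mathbb R^n$. Let $\Gamma=\operatorname{diag}(\gamma(s))$. The following is assumed throughout.

**Condition 2.1 (Policies).** (i) $I-P\Gamma$ is invertible. (ii) $P^o$ is irreducible, and $P_{ss'}=0$ whenever $P^o_{ss'}=0$.

The value function is $v_\pi=(I-P\Gamma)^{-1}r_\pi$, where $r_\pi(s)=\sum_{s'}P_{ss'}r(s,s')$. Let $\{S_t\}_{t\in\mathbb Z}$ be the stationary chain with transition matrix $P^o$, and let $\zeta$ be the distribution of $S_0$. Put $\rho(s,s')=P_{ss'}/P^o_{ss'}$, $\rho_t=\rho(S_t,S_{t+1})$, $\gamma_t=\gamma(S_t)$, and
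$$\delta_t(v)=\rho_t\big(r(S_t,S_{t+1})+\gamma_{t+1}v(S_{t+1})-v(S_t)\big).$$
For $k\le t$ we write
$$a_t=\gamma_t\rho_{t-1},\qquad A_{t,k}=a_{k+1}\cdots a_t,\qquad G_{t,k}=\sum_{j=k}^tA_{t,j},\qquad G_t=\sum_{j\le t}A_{t,j},$$
with $A_{t,t}=1$. The spectral radius of $P\Gamma$ is less than 1, so for some $\eta<1$,
$$\mathbb E[A_{t,k}\mid S_k]=\big((P\Gamma)^{t-k}\mathbf 1\big)(S_k)\le\min\{1,\,c\eta^{t-k}\}.\tag{2.1}$$
In particular $\mathbb E[G_t]<\infty$. Here and below, $c$ is a positive constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Schemes with $m$ Traces

#### 2.2.1 Formulation and Examples

An *$m$-trace scheme* stores an $n\times m$ matrix $Z_t$, whose columns are the traces. It computes
$$Z_t=a_tZ_{t-1}B_t+\phi(S_t)u_t^\top,\qquad e_t=Z_tw_t,\tag{2.2}$$
where $B_t\in\mathbb R^{m\times m}$ and $u_t,w_t\in\mathbb R^m$. The vector $e_t$ is the one that multiplies $\delta_t$ in the TD algorithm. We do not limit the memory, randomness or knowledge of the model used to choose the coefficients. Define
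$$W_{t,k}=u_k^\top B_{k+1}\cdots B_tw_t\quad(k\le t),\qquad D_{t,k}=W_{t-1,k}-W_{t,k}\quad(k<t).$$
Every scheme is required to satisfy the next condition.

**Condition 2.2 (Schemes).**

(i) The process $\{(S_t,B_t,u_t,w_t)\}_{t\in\mathbb Z}$ is stationary. Relative to the filtration $\{\mathcal F_t\}$ that it generates, $\{S_t\}$ is Markov with transition matrix $P^o$.

(ii) Almost surely, $1=W_{k,k}\ge W_{k+1,k}\ge W_{k+2,k}\ge\cdots\ge0$.

Part (i) says that the scheme is in steady state and cannot see the future. Part (ii) says that $W_{\cdot,k}$ is the survival function of a randomized stopping time, which is the structure that defines generalized Bellman equations. Starting (2.2) from zero in the remote past gives the stationary trace
$$e_t=\sum_{k\le t}W_{t,k}A_{t,k}\,\phi(S_k).\tag{2.3}$$

**Example 2.1 (History-dependent $\lambda$).** With $m=1$, $B_t=\lambda_t\in[0,1]$ and $u_t=w_t=1$, we get the usual recursion $e_t=\lambda_ta_te_{t-1}+\phi(S_t)$. Retrace, with its largest trace parameter, uses $\lambda_t=\min\{1,1/\rho_{t-1}\}$. The *scaling scheme* of Yu et al. (2018, Example 2.1), with threshold $C-1$, uses
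$$\lambda_t=\min\Big\{1,\ \frac{C-1}{a_t\|e_{t-1}\|}\Big\}.\tag{2.4}$$
It keeps $\|e_t\|\le C$ when all $\|\phi(s)\|\le1$. By their Theorem 2.1 and Lemma 3.1, it has a unique stationary version, which satisfies (2.3). In their composite schemes, $B_t$ is diagonal, $w_t=\mathbf 1$, and $u_t$ indicates the cell of a fixed partition that contains $S_t$. ∎

**Example 2.2 (Rotating traces).** Divide time into consecutive blocks, and assign the blocks to the $m$ traces cyclically. A trace is emptied at the first step of each of its blocks, and it receives the features observed during that block. All other $\lambda$-parameters equal 1, and $e_t$ is the sum of the traces. Then $W_{t,k}$ drops from 1 to 0 at the start of the $m$th block after the one containing $k$. ∎

#### 2.2.2 The Bellman Operator and Its Modulus

The generalized Bellman operator $T$ of a scheme is defined by
$$(Tv-v)(s)=\mathbb E\Big[\sum_{t\ge0}W_{t,0}A_{t,0}\,\delta_t(v)\ \Big|\ S_0=s\Big].$$
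By (2.3) and stationarity, $\mathbb E[e_0\delta_0(v)]=\sum_s\zeta(s)\phi(s)(Tv-v)(s)$. Hence, as in Yu et al. (2018, Theorem 3.2), the steady-state LSTD equation is $v=\Pi Tv$. Here $\Pi$ is the $\zeta$-weighted projection onto the span of the features.

For $f=v-v_\pi$ we have $\mathbb E[\delta_t(v)\mid\mathcal F_t]=\mathbb E[a_{t+1}f(S_{t+1})\mid\mathcal F_t]-f(S_t)$. Summation by parts, justified by (2.1), gives
$$Tv-v_\pi=\tilde P(v-v_\pi),\qquad (\tilde Pf)(s)=\mathbb E\Big[\sum_{t\ge1}A_{t,0}D_{t,0}f(S_t)\ \Big|\ S_0=s\Big].\tag{2.5}$$
The matrix $\tilde P$ is nonnegative. So the sup-norm Lipschitz constant of $T$, which we call its *modulus*, is
$$\beta=\max_s\mathbb E[J_0\mid S_0=s],\qquad\text{where } J_k=\sum_{t>k}A_{t,k}D_{t,k}.$$

We also use the *uniform modulus*
$$\bar\beta=\operatorname*{ess\,sup}\ \mathbb E[J_0\mid S_k,\ k\le0]\ \ge\ \beta.$$
To interpret it, take the windows $(S_{t-N},\dots,S_t)$ as states. This gives another finite problem with exactly the same stream of features, ratios, discount factors and rewards. The modulus on this *window problem* is $\max\mathbb E[J_0\mid S_{-N},\dots,S_0]$, which increases to $\bar\beta$ by martingale convergence. Thus a bound on the modulus that uses only the distribution of the data stream is also a bound on $\bar\beta$.

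#### 2.2.3 Comparison with Previous Work

The sup-norm modulus is a standard measure of how much multistep information an off-policy method uses. Munos et al. (2016) bound it by $\gamma$ for a large family of trace coefficients. Rowland et al. (2020) study its trade-off with variance and fixed-point bias, and they improve on the contraction of Retrace by moving the fixed point. Chen et al. (2021) derive finite-sample bounds from contraction properties of generalized Bellman operators. Daley et al. (2023) prove contraction for trajectory-aware weights, which need not factor into per-step coefficients and so need not fit in one trace.

Composite schemes go back to Yu and Bertsekas (2012). Yu et al. (2018, Remark 3.4) motivate them by the wish to use different time scales at different states. Our results show that several traces are needed even when the same contraction is wanted at every state. On the statistical side, Hu and Wager (2023) and Mehrabi and Wager (2024) obtain minimax rates by truncating importance weights in time or in size, with no restriction on memory. We know of no earlier lower bound on the modulus in terms of the number of traces.

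Three of our tools are borrowed. The relation between the dimension of a time-varying linear system and the ranks of blocks of its input-output matrix is classical (Dewilde and van der Veen, 1998). Forgetting the past in blocks is familiar from truncated backpropagation (Williams and Peng, 1990) and sliding-window algorithms (Datar et al., 2002). The tail index and the change of measure in Section 4 come from the theory of random linear recursions (Kesten, 1973; Goldie, 1991).

### 2.3 A Rank Lemma

A small modulus requires a feature to keep weight near 1 for a long time. A small trace requires the weight to be near 0 soon afterwards. Features observed far enough apart must therefore be discarded at different times. The next lemma limits how many such groups can be held at once.

**Lemma 2.1.** *Fix a sample path of an $m$-trace scheme and a time $\sigma$. For $t\ge\sigma$, let $W_t$ be the row $(W_{t,k})_{k\le\sigma}$. There do not exist times $k_0,\dots,k_m\le\sigma\le t_1,\dots,t_m$ and a linear combination $z$ of the rows $W_t$, $t\ge\sigma$, such that*
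$$z(k_0)=1,\qquad\sum_{j=1}^m|z(k_j)|\le\tfrac15,\qquad\sum_{j=1}^m\big|W_{t_i,k_j}-\mathbb 1(j\ge i)\big|\le\tfrac15\quad(1\le i\le m).$$

*Proof.* For $k\le\sigma\le t$ we have $W_{t,k}=(u_k^\top B_{k+1}\cdots B_\sigma)(B_{\sigma+1}\cdots B_tw_t)$. So the rows span a space of dimension at most $m$.

Suppose the times and $z$ exist. The vectors $z_i=W_{t_i}-W_{t_i,k_0}z$ lie in that space and vanish at $k_0$. Let $U$ be the $m\times m$ matrix with entries $\mathbb 1(j\ge i)$. Since $0\le W_{t_i,k_0}\le1$, the matrix $(z_i(k_j))_{i,j=1}^m$ is within $2/5$ of $U$ in the maximum row-sum norm. The inverse of $U$ is bidiagonal with nonzero entries $\pm1$, so it has norm at most 2. Hence $(z_i(k_j))$ is invertible, and $z,z_1,\dots,z_m$ are linearly independent. This is a contradiction. ∎

## 3 Bounded Traces in the Worst Case

### 3.1 The Optimal Modulus and Bias

Fix $\gamma\in(0,1)$ and $\bar\rho$ with $\mu:=\gamma\bar\rho>1$. In this section, constants depend only on $\gamma$ and $\bar\rho$, and problems satisfy the following condition.

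**Condition 3.1 (Bounded ratios).** All discount factors equal $\gamma$, all ratios are at most $\bar\rho$, all features have norm at most 1, and $P^o$ is aperiodic.

By *aggregation features* we mean the indicators of the cells of a partition of $\mathcal S$. For these, $\Pi$ is a stochastic matrix. Since $\beta\le\gamma$, the equation $v=\Pi Tv$ has a unique solution $v_{\rm TD}$, and (2.5) gives
$$v_{\rm TD}-\Pi v_\pi=\sum_{i\ge1}(\Pi\tilde P)^i(\Pi v_\pi-v_\pi).\tag{3.1}$$
Define the *relative bias* as $\kappa=\|v_{\rm TD}-\Pi v_\pi\|_\infty/\|v_\pi-\Pi v_\pi\|_\infty$, with $0/0=0$. By (3.1), $\kappa\le\beta/(1-\gamma)$.

Let $L=\log C/\log\mu$ and $\alpha=\log(1/\gamma)/\log\mu$, so that $\gamma^L=C^{-\alpha}$. Put
$$\varepsilon_m(C)=\min\{1,m/L\}\ \gamma^{L(1-1/m)}.$$

**Theorem 3.1.** *There are positive constants $c_1,c_2,C_0$ such that the following hold for all $C\ge C_0$ and all $m\ge1$.*

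*(i) There is an $m$-trace scheme that has $\|e_t\|\le C$ and $\bar\beta\le c_2\varepsilon_m(C)$ on every problem satisfying Condition 3.1. With aggregation features, it also has $\kappa\le c_2\varepsilon_m(C)$.*

*(ii) There is a problem satisfying Condition 3.1, with $10\lceil L\rceil+3$ states and aggregation features, on which every $m$-trace scheme with $\|e_t\|\le C$ a.s. has $\beta\ge c_1\varepsilon_m(C)$ and $\kappa\ge c_1\varepsilon_m(C)$.*

*(iii) For $m=1$, the bounds on $\bar\beta$ in (i) and on $\beta$ in (ii) can both be replaced by $(1+o(1))\,\gamma/((1-\gamma)L)$ as $C\to\infty$.*

To guarantee modulus or relative bias at most $\varepsilon$, one trace therefore needs $C=\exp(\Theta(1/\varepsilon))$, while two traces need only $C=O(\varepsilon^{-2/\alpha})$. The rate $C^{-\alpha}$, which is optimal for an unlimited number of traces, is reached within a constant factor if and only if $m=\Omega(\log C)$.

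For the scaling scheme the worst case can be computed exactly.

**Proposition 3.1.** *Let $C>1$ and $\lambda_C=(C-1)/(\mu C)$. The supremum of the modulus of (2.4) over problems satisfying Condition 3.1 is*
$$\frac{\gamma(1-\lambda_C)}{1-\gamma\lambda_C}\ >\ \frac{\gamma\bar\rho-1}{\bar\rho-1}.$$

The left side is the modulus of TD with the constant parameter $\lambda_C$, which also keeps $\|e_t\|\le C$.

**Example 3.1.** Take $\gamma=0.9$ and $\bar\rho=1.6$, as in the toy problem of Yu et al. (2018), and let $C=100$. The worst-case modulus of the scaling scheme is about $0.738$, and no increase of $C$ brings it below $0.733$. The scheme of Theorem 3.1(i) has modulus about $0.586$ with one trace, $0.435$ with two, and $0.349$ with ten. These values follow from the sum in (3.2) below, with $\ell_0=10$. ∎

**Remark 3.1 (About the size of the problem).** On a fixed problem, the modulus of the scaling scheme does tend to zero as $C\to\infty$. Indeed, $\lambda_0<1$ implies $G_0>C$, so by stationarity
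$$\beta\cdot\min_s\zeta(s)\le\mathbb E[J_0]=\mathbb E\Big[\sum_{k<0}A_{0,k}D_{0,k}\Big]\le\mathbb E[G_0\mathbb 1(G_0>C)]\to0.$$
The hard problem in Theorem 3.1(ii) varies with $C$, but it has only $O(\log C)$ states. The lower bound is therefore relevant unless the trace is allowed to be exponentially large in the number of states. ∎

### 3.2 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of the upper bounds in Theorem 3.1.* Let $\ell_0$ be the largest integer with $1+\mu+\cdots+\mu^{\ell_0-1}\le C$. Then $|\ell_0-L|\le c$. Split $\{0,\dots,\ell_0-1\}$ into $m'=\min\{m,\ell_0\}$ nonempty intervals $I$, each of length at most $\lceil\ell_0/m\rceil$.

Run a clock that counts modulo $\ell_0$, and let these intervals define the blocks in Example 2.2, using $m'$ traces. Since $P^o$ is aperiodic, the state and the clock form an irreducible chain. In its stationary version, the clock is uniform and independent of the state process.

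A feature observed $j$ steps after the start of its block is discarded $\ell_0-j$ steps later. Thus $\|e_t\|\le C$ by (2.3), and
$$\bar\beta=\frac1{\ell_0}\sum_I\sum_{j=0}^{|I|-1}\gamma^{\ell_0-j}\le\frac{m'}{\ell_0}\cdot\frac{\gamma^{\ell_0-\lceil\ell_0/m\rceil+1}}{1-\gamma}.\tag{3.2}$$
The right side is at most $c\,\varepsilon_m(C)$. For $m=1$ it equals $\gamma/((1-\gamma)\ell_0)$. The bound on $\kappa$ follows from $\kappa\le\beta/(1-\gamma)$. ∎

The lower bounds rest on a statement about one sample path. Let $\vartheta=\max\{\gamma,\mu^{-1/2}\}$, and fix an integer $K$ with $\vartheta^K/(1-\vartheta)\le1/10$.

**Lemma 3.1.** *Let $\ell\ge K$ be an integer and $N=5\ell$. Suppose a sample path of an $m$-trace scheme satisfies*
$$W_{t,k}\le\mu^{\ell-(t-k)}\qquad(0\le k\le t\le N).\tag{3.3}$$
*Put $b_k=\sum_{t=k+1}^N\gamma^{t-k}D_{t,k}$. Then*
$$\sum_{k=0}^{N-1}b_k\ge\tfrac12\gamma^{2K+2}\min\{m,\ell\}\,\gamma^{\ell(1-1/m)}.\tag{3.4}$$
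*If $m=1$, then also, with $i=\lceil\sqrt\ell\,\rceil$,*
$$\sum_{k=0}^{\ell+2i-1}b_k\ge(1-\mu^{-i})(1-\gamma^i)\frac{\gamma}{1-\gamma}.\tag{3.5}$$

*Proof.* By Condition 2.2(ii),
$$1-W_{t,k}\le b_k\gamma^{-(t-k)}\qquad(0\le k\le t\le N).\tag{3.6}$$

First suppose $m>\ell/2$. For $0\le k<\ell$, (3.3) gives $W_{k+\ell+K,k}\le\mu^{-K}\le1/2$. Hence $b_k\ge\gamma^{\ell+K}/2$ by (3.6). This implies (3.4), because $\ell/m<2$.

Now suppose $m\le\ell/2$. We begin by finding a row that falls off sharply. Let $\sigma$ maximize $W_{4\ell,k}\,\mu^{(4\ell-k)/2}$ over $0\le k\le4\ell$. The value at $k=4\ell$ is 1, and by (3.3) the values at $k<2\ell$ are less than 1. So $2\ell\le\sigma\le4\ell$. The row $z(k)=W_{4\ell,k}/W_{4\ell,\sigma}$ satisfies
$$z(\sigma)=1,\qquad0\le z(k)\le\vartheta^{\sigma-k}\quad(0\le k\le\sigma).\tag{3.7}$$

Put $d=\lfloor\ell/m\rfloor-1\ge1$ and $h=\ell+K-d\le2\ell$. Call $k$ *good* if $b_k\le\gamma^{h+K}$. We claim that at least $m$ integers in $[\sigma-h,\sigma-K]$ are not good. This implies (3.4), since $h+K\le\ell(1-1/m)+2K+2$.

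Suppose the claim fails. The interval contains $\ell-d+1$ integers, and $\ell\ge m(d+1)$. So at least $(m-1)d+1$ of them are good. Taking every $d$th good integer gives good times $k_1<\cdots<k_m$ with gaps at least $d$. Let $t_i=k_i+h$, which lies in $[\sigma,N]$. By (3.6) and (3.3),
$$1-W_{t_i,k_j}\le\gamma^{K+k_j-k_i}\le\vartheta^{K+j-i}\quad(j\ge i),$$
$$W_{t_i,k_j}\le\mu^{d-K-(i-j)d}\le\vartheta^{K+i-j-1}\quad(j<i).$$
For each $i$, these errors sum to at most $2\vartheta^K/(1-\vartheta)\le1/5$. By (3.7), $\sum_{j=1}^mz(k_j)\le1/10$. This contradicts Lemma 2.1 with $k_0=\sigma$, and the claim follows.

Finally let $m=1$. Since $u_tw_t=1$, we have $W_{t,k}=\lambda_{k+1}\cdots\lambda_t$ with $\lambda_t=W_{t,t-1}\in[0,1]$. Keeping the sample path fixed, mark the times $t\in\{1,\dots,N\}$ independently with probabilities $1-\lambda_t$. Then $b_k$ is the expectation of $\gamma^{\tau_k-k}$, where $\tau_k$ is the first marked time after $k$, or $\infty$ if there is none.

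The interval $(i,\ell+2i]$ contains a mark with probability $1-W_{\ell+2i,i}\ge1-\mu^{-i}$. When it does, the $i$ times preceding that mark contribute at least $\gamma+\cdots+\gamma^i$ to $\sum_{k=0}^{\ell+2i-1}\gamma^{\tau_k-k}$. This proves (3.5). ∎

*Proof of the lower bounds in Theorem 3.1.* Let $\ell=\lceil L\rceil$ and $N=5\ell$, with $C_0$ large enough that $\ell\ge K$. The problem has corridor states $0,\dots,N$, exit states $0',\dots,N'$, and a state $\dagger$. The target policy is deterministic, and the transitions are as follows.

| State | Target successor | Behavior policy |
|---|---|---|
| $k<N$ | $k+1$ | $k+1$ with probability $1/\bar\rho$, otherwise $k'$ |
| $N$ | $\dagger$ | $\dagger$ with probability $1/\bar\rho$, otherwise $N'$ |
| $k'$ | $\dagger$ | $\dagger$ |
| $\dagger$ | $\dagger$ | $\dagger$ with probability $1/\bar\rho$, otherwise $0$ |

The aggregation cells are the pairs $\{k,k'\}$ and the singleton $\{\dagger\}$. Conditions 2.1 and 3.1 hold. Set
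$$v_\pi(k)=-(1-1/\bar\rho),\qquad v_\pi(k')=1,\qquad v_\pi(\dagger)=0,$$
which is the value function for the rewards $r(s,s')=((I-\gamma P)v_\pi)(s)$. Since $\zeta(k')=(1-1/\bar\rho)\zeta(k)$, we have $\Pi v_\pi=0$ and $\|v_\pi-\Pi v_\pi\|_\infty=1$.

For $0\le t\le N$, let $\Omega_t=\{S_t=t\}$. On this event $S_j=j$ for all $0\le j\le t$. On $\Omega_N$, by (2.3), the coordinate of $e_t$ for the cell $\{k,k'\}$ is at least $W_{t,k}\mu^{t-k}$. So (3.3) holds almost surely on $\Omega_N$.

For $0\le k<t\le N$, stationarity and (2.5) give
$$\tilde P_{kt}=\gamma^{t-k}\,\mathbb E[D_{t,k}\mid\Omega_t]=\gamma^{t-k}\,\mathbb E[D_{t,k}\mid\Omega_N].$$
The second equality holds because $D_{t,k}$ is $\mathcal F_t$-measurable and $\mathbb P(\Omega_N\mid\mathcal F_t)=\bar\rho^{\,t-N}\mathbb 1(\Omega_t)$. Therefore $\beta\ge\max_k\bar b_k$, where $\bar b_k=\mathbb E[b_k\mid\Omega_N]$. Taking expectations in (3.4) and dividing by $N$ gives $\max_k\bar b_k\ge c\,\varepsilon_m(C)$. Doing the same in (3.5), with divisor $\ell+2i$, gives the lower bound in (iii).

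For the bias, note that $\tilde P(\Pi v_\pi-v_\pi)$ equals $(1-1/\bar\rho)\bar b_k$ at corridor state $k$ and vanishes elsewhere. All terms of (3.1) are thus nonnegative. State $k$ carries at least half the weight of its cell, so the first term alone gives $\kappa\ge\frac12(1-1/\bar\rho)\max_k\bar b_k$. ∎

*Proof of Proposition 3.1.* Since $a_t\le\mu$ and $\|e_{t-1}\|\le C$, the rule (2.4) always has $\lambda_t\ge\lambda_C$. Summation by parts gives
$$\mathbb E[J_0\mid S_0]=1-(1-\gamma)\sum_{t\ge0}\mathbb E[A_{t,0}W_{t,0}\mid S_0]\le1-\frac{1-\gamma}{1-\gamma\lambda_C}=\frac{\gamma(1-\lambda_C)}{1-\gamma\lambda_C}.$$

For the reverse inequality, use the transitions above with arbitrary $N>\ell=\lceil L\rceil$ and the single feature $\phi\equiv1$. Along the corridor, $e_t=\min\{\mu e_{t-1}+1,C\}$. So the trace equals $C$ from state $\ell$ on, and each later corridor step uses $\lambda_C$. Hence $\beta\ge\sum_{j=1}^{N-\ell}\gamma^j\lambda_C^{j-1}(1-\lambda_C)$, and we let $N\to\infty$. The strict inequality in the statement follows from $\lambda_C<1/\mu$. ∎

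## 4 General Policies and Moment Bounds

The scheme of Section 3 prepares for the largest ratio at every step. For a given pair of policies, long runs of large ratios may be rare, and a scheme can exploit this by adapting its blocks to the data. We now determine the best exponent that can be obtained in this way or any other. We also allow a moment bound on the trace, as suggested by Yu et al. (2018, Remark 2.2).

### 4.1 The Optimal Exponent

Fix a problem. Discount factors may depend on the state, and Condition 3.1 is replaced by the following.

**Condition 4.1 (Growth and features).** (i) Along some cycle of the behavior chain, the product of the factors $\gamma(s')\rho(s,s')$ exceeds 1. (ii) Some linear combination of the features is positive at every state.

Part (i) is the kind of cycle condition that Yu (2012) uses to detect unbounded traces. Part (ii) holds for state aggregation, for tile coding, and whenever one feature is a nonzero constant. It is needed only for the lower bound.

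For $\theta\ge1$, let $M_\theta$ be the matrix with entries $P^o_{ss'}(\gamma(s')\rho(s,s'))^\theta$. Its spectral radius is continuous in $\theta$, is less than 1 at $\theta=1$, and tends to infinity by Condition 4.1(i). The *tail index* $p>1$ is the smallest $\theta$ at which the spectral radius equals 1.

For $1\le q<p$, the trace of TD(1) has a finite $q$th moment, and its modulus is zero. We consider $p<q\le\infty$, and put
$$\nu=\frac{q}{q-p}\quad(\nu=1\text{ if }q=\infty),\qquad[m]_\nu=1+\nu+\cdots+\nu^{m-1}.$$
Let $\bar\beta_{m,q}(C)$ be the infimum of $\bar\beta$ over all $m$-trace schemes for which $\|e_0\|$ has $L^q$-norm at most $C$.

**Theorem 4.1.** *Let Condition 4.1 hold, and fix $m\ge1$ and $q\in(p,\infty]$. There is a constant $b$ such that for all sufficiently large $C$,*
$$(\log C)^{-b}\,C^{-\chi}\le\bar\beta_{m,q}(C)\le(\log C)^{b}\,C^{-\chi},\qquad\chi=(p-1)\,\nu\Big(1-\frac1{[m]_\nu}\Big).$$
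*The lower bound already holds for the ordinary modulus on a window problem with window length $O(\log C)$. The upper bound is attained by rotating traces driven by a finite memory.*

**Remark 4.1 (Norm bounds and variance bounds).** As $m\to\infty$, the exponent tends to $(p-1)\nu$. Under a norm bound, $m=1,2,3,4$ traces achieve the fractions $0,\frac12,\frac23,\frac34$ of this limit, whatever the policies. Under a variance bound with $p<2$, we have $\nu>2$, so the loss is at most $1/(2^m-1)$ of the limit. For $p=3/2$ the fractions are $0,\frac45,\frac{20}{21},\frac{84}{85}$. In both cases the exponent for one trace is zero. ∎

In the proof, constants depend only on the problem, $m$ and $q$. We write $f\lesssim g$ if $f\le(\log C)^bg$ for some such constant $b$ and all large $C$. Powers of a matrix with spectral radius 1 grow at most polynomially. Applying this to $M_p$, and then using Minkowski's inequality, gives
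$$\mathbb E[A_{t,k}^p\mid\mathcal F_k]\le\mathbb E[G_{t,k}^p\mid\mathcal F_k]\le c\,(t-k+1)^{|\mathcal S|+p}.\tag{4.1}$$

### 4.2 Proof of the Lower Bound

We change measure to find a sample path on which the ratios accumulate and both constraints hold, and then apply Lemma 2.1.

Consider any $m$-trace scheme satisfying the moment bound. By Condition 4.1(ii) and (2.3),
$$W_{t,k}A_{t,k}\le c\|e_t\|.\tag{4.2}$$

**Step 1: a change of measure.** Choose a communicating class $\mathcal C$ of $M_p$ whose submatrix has spectral radius 1. Let $g$ be a positive right Perron vector of that submatrix, extended by zero and scaled so that $\mathbb E[g(S_0)]=1$. Then $M_pg=g$ at every state reachable from $\mathcal C$ in the graph of $M_p$. Hence
$$\Xi_t=A_{t,0}^p\,g(S_t)\,\mathbb 1(S_0\in\mathcal C),\qquad t\ge0,$$
is a martingale with mean 1, and $\Xi_t\le cA_{t,0}^p$.

Let $N=\lceil c_0\log C\rceil$, and let $\mathbb Q$ have density $\Xi_N$. Under $\mathbb Q$, the products $A_{t,0}$ are positive for $0\le t\le N$. By (2.1), (4.1) and (4.2), for indices between $0$ and $N$,
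$$\mathbb E_{\mathbb Q}\big[A_{N,0}^{1-p}\big]\le c\eta^N,$$
$$\mathbb E_{\mathbb Q}\Big[\sum_{t=k+1}^NA_{t,k}^{1-p}D_{t,k}\Big]\le c\,\mathbb E[A_{k,0}^pJ_k]\lesssim\bar\beta,$$
$$\mathbb E_{\mathbb Q}\big[A_{t,0}^{-p}(W_{t,k}A_{t,k})^q\big]\le cC^q\qquad(q<\infty).$$
The middle line uses only $\mathbb E[J_k\mid S_0,\dots,S_k]\le\bar\beta$. So here and below, $\bar\beta$ may be replaced by the modulus on the problem with states $(S_{t-N},\dots,S_t)$.

For large enough $c_0$, the first line gives $\mathbb Q(A_{N,0}\ge C^{3\nu})\ge1/2$. Apply Markov's inequality to the other two lines, with a union bound over the $O(N^2)$ indices. If $q=\infty$, use (4.2) in place of the third line. We obtain a sample path on which $A_{N,0}\ge C^{3\nu}$ and, for all $0\le k\le t\le N$,
$$\sum_{j=k+1}^NA_{j,k}^{1-p}D_{j,k}\lesssim\bar\beta,\qquad W_{t,k}\lesssim C\,A_{k,0}\,A_{t,0}^{-1/\nu}.\tag{4.3}$$

**Step 2: measuring time by growth.** On this path, for $0\le x\le3\nu\log C$, let $t(x)$ be the first $t\ge0$ with $A_{t,0}\ge e^x$. The factors $a_t$ are bounded, so $A_{t,0}\le ce^x$ for $0\le t\le t(x)$. For $x\le y$ in this range, put $\omega(y,x)=W_{t(y),t(x)}$. Then (4.3) implies
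$$1-\omega(y,x)\lesssim\bar\beta\,e^{(p-1)(y-x)},\qquad\omega(y,x)\lesssim Ce^{x-y/\nu}.\tag{4.4}$$

Let $\epsilon=(\log C)^{-2}$. By the second inequality, we can choose $\Lambda=\nu\log C+O(\log\log C)$ so that
$$\omega(y,x)\le\epsilon\qquad\text{if }y\ge\Lambda+\nu x.\tag{4.5}$$
Put $d=\Lambda/[m]_\nu$ and $h=\Lambda-d$. Then $(p-1)h=\chi\log C+O(\log\log C)$. Suppose that $\bar\beta<(\log C)^{-b}C^{-\chi}$ for a sufficiently large constant $b$. The first inequality in (4.4) then gives
$$\omega(y,x)\ge1-\epsilon\qquad\text{if }x\le y\le x+h+1.\tag{4.6}$$

**Step 3: the rank argument.** By (4.5) and (4.6), $\omega(y,0)$ falls by at least $1-2\epsilon$ as $y$ goes from $h$ to $h+\lceil d\rceil$. So for some $x_1\in[0,d]$,
$$\Delta:=\omega(x_1+h,0)-\omega(x_1+h+1,0)\ge c/\log C.$$
Define $x_{i+1}=d+\nu x_i$ for $i<m$, and $y_i=x_i+h$ for $i\le m$. Then
$$x_m-x_1=d\,[m-1]_\nu+(\nu^{m-1}-1)x_1\le d\,([m]_\nu-1)=h.$$
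Thus $x_1<\cdots<x_m\le y_1<\cdots<y_m\le2\Lambda$. For large $C$, these numbers and $y_1+1$ lie in the range of Step 2.

If $j<i$, then $y_i\ge y_{j+1}=\Lambda+\nu x_j$, so $\omega(y_i,x_j)\le\epsilon$. If $j\ge i$, then $y_i\le x_j+h$, so $\omega(y_i,x_j)\ge1-\epsilon$. Now take
$$\sigma=t(y_1),\quad k_0=0,\quad k_j=t(x_j),\quad t_i=t(y_i),\quad z=\frac{W_{t(y_1)}-W_{t(y_1+1)}}{\Delta}.$$
We have $z(k_0)=1$. By (4.6), $|z(k_j)|\le\epsilon/\Delta\le c/\log C$ for $j\ge1$. For large $C$ this contradicts Lemma 2.1. ∎

### 4.3 Proof of the Upper Bound

For $m=1$ we have $\chi=0$, and TD(0), which uses blocks of length 1, suffices. Let $m\ge2$. The idea is to end a block when its accumulated weight crosses a threshold. Several quick crossings in succession are rare, so a moment bound lets us raise the threshold after each one.

**Step 1: the scheme.** Given a large parameter $K$, put
$$K_j=K^{\nu^j}\quad(0\le j<m),\qquad V=K_0K_1\cdots K_{m-1}=K^{[m]_\nu}.$$
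Until the last step, $\lesssim$ hides powers of $\log K$. Let $H=\lceil c_0\log K\rceil$, with $c_0$ so large that $\eta^H\le V^{-mp}$ and, if $q<\infty$, also $\eta^H\le V^{-mq}$.

Each block has a *level* $j\in\{1,\dots,m-1\}$ and an integer counter $F$. At the first time $\sigma$ of the block, $F=1$. At each later time $t$:

1. Replace $F$ by $\lceil a_tF\rceil+1$.
2. Compare $F$ with the threshold, which is $K_j$ if $t-\sigma<H$ and $K_0$ otherwise.
3. If $F$ exceeds the threshold, start a new block at $t$. Its level is $j+1$ if $t-\sigma<H$ and $j<m-1$, and is 1 otherwise.

Use these blocks in Example 2.2. The state, counter, level, trace index and truncated age $\min\{t-\sigma,H\}$ form a finite Markov chain. We take its stationary version on any recurrent class. By Condition 4.1(i) and irreducibility, all blocks are almost surely finite.

**Step 2: properties of the blocks.** A finished block $[\sigma,\sigma')$ has *length* $\sigma'-\sigma$ and *size* $G_{\sigma',\sigma}$. For the block in progress, use the present time as $\sigma'$. Since $G_{t,\sigma}=a_tG_{t-1,\sigma}+1$, the updated counter lies between $G_{t,\sigma}$ and $2G_{t,\sigma}$. The rules therefore imply the following.

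(a) A block of level $j$ has size between 1 and $cK_j$. If its length exceeds $H$, its size is at most $cK_0$.

(b) A finished block has size at least $K_0/2$. If it has level $j$ and length less than $H$, its size is at least $K_j/2$.

(c) A block of level $j$ is immediately preceded by blocks of levels $1,\dots,j-1$, all of length less than $H$.

(d) Over $m-1$ or fewer consecutive blocks, the product of the numbers $K_{\rm level}$ is at most $V/K$. Equality holds for $m-1$ consecutive blocks of length less than $H$.

To check (d), take $m-1$ consecutive blocks. Suppose their levels begin with a maximal increasing run of $i$ terms. These terms are at most $m-i,\dots,m-1$, and the remaining ones are at most $1,\dots,m-1-i$. If all lengths are less than $H$, the levels are a cyclic shift of $1,\dots,m-1$.

Sizes are submultiplicative: for $k\le j\le t$,
$$G_{t,k}=A_{t,j}(G_{j,k}-1)+G_{t,j}\le G_{t,j}\,G_{j,k}.\tag{4.7}$$

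**Step 3: the modulus.** Let $\sigma_1<\cdots<\sigma_m$ be the first $m$ block starts after time 0. Then $J_0=A_{\sigma_m,0}$. Since $\{A_{t,0}\}$ is a nonnegative supermartingale, optional stopping and (2.1) give
$$\mathbb E[J_0\mathbb 1(\sigma_m\ge H)\mid\mathcal F_0]\le c\eta^H.$$
If $\sigma_m<H$, then (b) and (d) give $\prod_{i<m}G_{\sigma_{i+1},\sigma_i}\ge cV/K$. Hence
$$J_0\le A_{\sigma_1,0}\prod_{i<m}G_{\sigma_{i+1},\sigma_i}\le c\,(V/K)^{1-p}A_{\sigma_1,0}\prod_{i<m}G_{\sigma_{i+1},\sigma_i}^p.$$
Bound the right side by its sum over the at most $H^m$ deterministic values of $(\sigma_1,\dots,\sigma_m)$. Successive conditioning, with (4.1) and (2.1), then yields
$$\bar\beta\lesssim(V/K)^{1-p}=V^{-(p-1)(1-1/[m]_\nu)}.\tag{4.8}$$

**Step 4: the trace.** Let $\sigma$ be the start of the $m$th most recent block at time 0, counting the one in progress. Then $\|e_0\|\le cG_{0,\sigma}$. By (a) and (4.7), $G_{0,\sigma}\le cK_{m-1}^m\le cV^m$. If $q=\infty$, then $K_{m-1}^m=V$, so $\|e_0\|\le cV$.

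Suppose $q<\infty$. Let $\sigma^*$ be the later of $\sigma$ and the start of the block containing $-H$. Then
$$G_{0,\sigma}\le Y_1+Y_2,\qquad Y_2=\min\Big\{cV^m,\sum_{k<-H}A_{0,k}\Big\},$$
where $Y_1$ is the product of the sizes of the blocks from $\sigma^*$ on. By (2.1), $\mathbb E[Y_2^q]\le cV^{m(q-1)}\eta^H\le c$.

The product $Y_1$ involves at most $m$ blocks, and all but the oldest have length at most $H$. Let $j$ be the level of the oldest. There are two cases.

- If its length exceeds $H$, then $Y_1\le cV$ by (a) and (d).
- Otherwise, $Y_1\le cV K_j/K_0$. Since $(q-p)(\nu-1)=p$, we have
$$(K_j/K_0)^{q-p}=(K_0K_1\cdots K_{j-1})^p.$$
By (b) and (c), $K_0\cdots K_{j-1}$ is at most a constant times the product of the sizes of the $j$ preceding blocks. All of these but the oldest have length less than $H$.

Write $Y_1^q=Y_1^{q-p}Y_1^p$. In either case, this is at most $cV^{q-p}$ times the product of the $p$th powers of the sizes of at most $2m$ consecutive blocks ending at time 0. Only the oldest of them can have length greater than $H$. Thus
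$$Y_1^q\le cV^{q-p}\,\min\{G_{t_0},cV\}^p\prod_{i=1}^{i_*}G_{t_i,t_{i-1}}^p\tag{4.9}$$
for some $0\le i_*<2m$ and some times $t_0\le\cdots\le t_{i_*}=0$ with gaps at most $H$.

For deterministic $t_0$, (2.1) and (4.1) give
$$\mathbb E\big[\min\{G_{t_0},cV\}^p\big]\le c\big(\mathbb E[G_{t_0,t_0-H}^p]+V^{p-1}\eta^H\big)\lesssim1.$$
Sum the right side of (4.9) over the at most $2m(H+1)^{2m}$ deterministic choices of the times, and condition successively using (4.1). This gives $\mathbb E[Y_1^q]\lesssim V^{q-p}$.

**Step 5: the choice of $K$.** For every $q\in(p,\infty]$, Step 4 bounds the $L^q$-norm of $\|e_0\|$ by $V^{1/\nu}$ times a power of $\log K$. Choose $K$ so that $V=(C/(\log C)^{b'})^\nu$, with $b'$ large enough to make this norm at most $C$. Then (4.8) gives $\bar\beta\le(\log C)^bC^{-\chi}$ for a suitable $b$. ∎

## 5 Conclusion

We determined how much contraction off-policy TD learning can guarantee with a given number of traces and a given bound on their size. With one trace, no rule for choosing $\lambda$ makes the worst-case modulus decrease faster than $1/\log C$. A second trace makes the decrease polynomial, and each further trace improves the exponent by an explicit amount. Emptying the traces in rotation is optimal, up to constants in Theorem 3.1 and up to logarithmic factors in Theorem 4.1.

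The lower bounds concern the sup-norm, and they assume that the weights define a stopping time on every sample path. They do not cover errors averaged under the behavior distribution, or randomized weights that lie in $[0,1]$ only in expectation. These settings remain open here, as do the exact logarithmic factors in Theorem 4.1 and the boundary case $q=p$.
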